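\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A least-squares perspective on the Metropolis--Hastings kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Markov chain Monte Carlo algorithms are validated by one theorem of
Andrieu, Lee and Livingstone: a finite measure $\mu$, an involution $\phi$
and an acceptance function always determine a $\mu$-reversible kernel of
Metropolis--Hastings type. We give a short proof of the full theorem from
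first principles. We minimize $\int f^{2}\,\dd\mu$ subject to
$f+f\circ\phi=1$. The minimizer is Barker's acceptance probability, and the
theorem follows by substituting two test functions into the first-order
condition. The argument needs no dominating measure and does not use the
Radon--Nikodym theorem or the Lebesgue decomposition, both of which come out
as by-products.
\end{abstract}

\tableofcontents

\section{Introduction}

To sample from a distribution by Markov chain Monte Carlo (MCMC) one needs a
Markov kernel that preserves it. The Metropolis--Hastings (MH) method
\citep{metropolis,hastings} provides one by rejecting proposed moves just
often enough for detailed balance to hold. Once all auxiliary variables are
included in the state $\xi$, the proposal can be taken to be $\phi(\xi)$ for
an involution $\phi$. \citet[Theorem~3]{all} show that a suitable acceptance
ratio then always exists, whatever the distribution $\mu$ of $\xi$, and use
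this to validate a wide range of algorithms.

Their theorem does three things. It finds the set on which moves can be
accepted, it defines the acceptance ratio there, and it establishes
reversibility for every acceptance function. The purpose of this note is to
obtain all three from a single minimization.

\subsection{Contributions}

We give a new proof of \citet[Theorem~3]{all}, restated as
Theorem~\ref{thm:main}, with no added assumption. The usual argument starts
from densities, forms their ratio, and then checks that the resulting flow is
balanced. We go in the opposite direction. We first construct a balanced flow
by least squares (Lemma~\ref{lem:barker}), and then read off the set and the
ratio from it. This is simpler in two respects.

First, less is assumed. The original proof, and each variant we know of, rests
on the Radon--Nikodym theorem. The proof here uses only the Cauchy--Schwarz
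inequality and monotone and dominated convergence, and it is complete in under
a page.

Second, less has to be checked. The original proof introduces the measure
$\mu+\mu^{\phi}$, computes the density of $\mu^{\phi}$ with respect to it,
carries the acceptance probability through a chain of changes of measure, and
treats accepted and rejected moves separately. Here balance is the first-order
condition for a minimum, and these computations are replaced by two choices of
test function in that condition. This saving is independent of the first: a
reader who prefers to quote the Radon--Nikodym theorem can obtain
Lemma~\ref{lem:barker} in two lines (Remark~\ref{rem:density}).

\subsection{Related arguments in the literature}

The standard proof is due to \citet[Proposition~1 and Theorem~2]{tierney}, for
the involution that swaps two coordinates. It is adapted to general
involutions by \citet{all} and to skew detailed balance by \citet{thin}.
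\citet[Theorem~2.1]{gkm} independently prove reversibility for the acceptance
function $1\wedge r$; they assume $\mu^{\phi}\ll\mu$ and remark that this can
be relaxed. The criterion in \citet[Theorem~2.1]{sacred} takes the balance of
the accepted flow as a hypothesis. \citet{cornish} generalize the theorem, with
a converse, to copy-discard categories enriched over commutative monoids. They
replace chains of integrals by string diagrams, and their criterion for the
accepted moves (their Theorem~25) takes the Radon--Nikodym derivative as given.

The ingredients used below have their own history. The rule $r/(1+r)$ is that
of \citet{barker}, and writing other rules as this one times a symmetric
function is due to \citet{hastings}. Obtaining densities from the geometry of
$L^{2}$ is the idea of \citet{vonneumann}; see \citet{tarcsay} and
\citet{titkos} for related proofs of the Lebesgue decomposition.
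Lemma~\ref{lem:barker} is a variational form of von Neumann's idea, adapted to
an involution, and its minimizer is found by the textbook parallelogram
argument. In machine learning, MH ratios are estimated by minimizing a loss
over discriminators that obey the same symmetry constraint as ours
(\citealp[Appendix~B.1]{neklyudov}; \citealp{egorov}); densities are assumed
to exist in those works. What we have not seen before is the use of such a
minimization to prove the theorem.

\subsection{Notation and definitions}

\begin{itemize}
\item $(E,\mathscr{E})$ is an arbitrary measurable space, and all maps are
measurable. An involution is a map $\phi\colon E\to E$ with
$\phi\circ\phi=\mathrm{Id}$.
\item A function $h\colon E\to\mathbb{R}$ is \emph{even} if $h\circ\phi=h$ and
\emph{odd} if $h\circ\phi=-h$. Identities between functions hold at every
point unless we say otherwise.
\item We write $\mu(f)=\int f\,\dd\mu$. The pushforward $\mu^{\phi}$ is given
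by $\mu^{\phi}(f)=\mu(f\circ\phi)$, and the restriction $\mu_{S}$ by
$\mu_{S}(D)=\mu(D\cap S)$. When $\phi(S)=S$ the two operations commute, so
$\mu_{S}^{\phi}$ is unambiguous.
\item $\mu\equiv\nu$ means that $\mu$ and $\nu$ have the same null sets. A
version of $\dd\nu/\dd\mu$ is a function $r\geq0$ with
$\nu(D)=\int_{D}r\,\dd\mu$ for all $D\in\mathscr{E}$.
\item For a Markov kernel $\Pi$ we write
$\Pi G(\xi)=\int G(\xi')\,\Pi(\xi,\dd\xi')$. The kernel is $\mu$-reversible if
$\mu(F\cdot\Pi G)=\mu(G\cdot\Pi F)$ for all $F,G\colon E\to[0,1]$.
\end{itemize}

\section{Motivating example}

Let $E=\{0,1\}$, let $\phi$ exchange the two points, and let $\mu$ give them
masses $p$ and $q$, not both zero. Consider accepting the move from $0$ with
probability $t$ and the move from $1$ with probability $1-t$. Detailed balance
reads
\[
pt=q(1-t),
\]
and this is exactly the condition for $t$ to minimize
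\begin{equation}
pt^{2}+q(1-t)^{2}.\label{eq:toy}
\end{equation}
The minimizer $t=q/(p+q)$ is Barker's acceptance probability. It carries all
the information we need:
\begin{enumerate}
\item both points have positive mass precisely when $0<t<1$;
\item in that case the acceptance ratio $q/p$ is the odds $t/(1-t)$;
\item any acceptance probabilities with $p\alpha_{0}=q\alpha_{1}$ are obtained
from $(t,1-t)$ by multiplying by the common factor $\alpha_{0}+\alpha_{1}$.
\end{enumerate}
On a general space the quotient $q/(p+q)$ has no immediate meaning. The
quantity (\ref{eq:toy}) does: it is $\mu(f^{2})$ for a function $f$ with
$f\circ\phi=1-f$.

\section{General scenario}

\subsection{An abstract result}

The next lemma records the first-order condition for the general minimization.
All proofs are in Appendix~\ref{sec:proofs}.

\begin{lem}\label{lem:barker}
For any finite measure $\mu$ and involution $\phi$ on $(E,\mathscr{E})$ there
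is a function $b\colon E\to[0,1]$ such that $b\circ\phi=1-b$ and
\begin{equation}
\mu(b\cdot h)=0\qquad\text{for every bounded odd }h.\label{eq:orth}
\end{equation}
\end{lem}

As in the example, the theorem then holds with $S=\{0<b<1\}$ and $r=b/(1-b)$
on $S$.

\begin{thm}[{\citealp[Theorem~3]{all}}]\label{thm:main}
For any finite measure $\mu$ and involution $\phi$ on $(E,\mathscr{E})$ the
following hold.
\begin{enumerate}
\item There is a set $S\in\mathscr{E}$ for which
\begin{enumerate}
\item $\phi(S)=S$;
\item $\mu_{S}^{\phi}\equiv\mu_{S}$;
\item $S^{\complement}$ is the disjoint union of sets $A,B\in\mathscr{E}$ with
$\mu(A)=\mu^{\phi}(B)=0$.
\end{enumerate}
\item There is a version $r\colon E\to[0,\infty)$ of
$\dd\mu_{S}^{\phi}/\dd\mu_{S}$, zero on $S^{\complement}$, with the following
property. If $a\colon[0,\infty)\to[0,1]$ satisfies $a(0)=0$ and
$a(t)=t\,a(1/t)$ for $t>0$, and $\alpha:=a\circ r$, then
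\begin{enumerate}
\item $\alpha=r\cdot(\alpha\circ\phi)$ on $S$ and $\alpha=0$ on
$S^{\complement}$;
\item for all $F,G\colon E\to[0,1]$,
\[
\int F\cdot(G\circ\phi)\cdot\alpha\,\dd\mu
=\int(F\circ\phi)\cdot G\cdot\alpha\,\dd\mu;
\]
\item the Markov kernel
\begin{equation}
\Pi(\xi,\cdot):=\alpha(\xi)\,\delta_{\phi(\xi)}+\{1-\alpha(\xi)\}\,\delta_{\xi}
\label{eq:kernel}
\end{equation}
is $\mu$-reversible.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{rem}
Part 2(a) is asserted at every point, so it refers to a particular version of
the derivative, here as in the original proof. Nothing else depends on the
choices made. Let $S'$ be any set as in part~1, and $r'$ any version of
$\dd\mu_{S'}^{\phi}/\dd\mu_{S'}$ that vanishes off $S'$. By 1(c) for $S'$, the
set $S\setminus S'$ is the union of a $\mu$-null set and a $\mu^{\phi}$-null
set, so by 1(b) for $S$ it is null for both measures. The same goes for
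$S'\setminus S$. On $S\cap S'$ the two measures are equivalent and $r,r'$ are
versions of the same density. Hence $r'=r$ almost everywhere for both $\mu$
and $\mu^{\phi}$. It follows that for $(S',r')$ part 2(a) holds $\mu$-almost
everywhere, and parts 2(b) and 2(c) hold as stated.
\end{rem}

The lemma also gives the known converse
\citep{tierney,thin,cornish} with little extra effort.

\begin{prop}\label{prop:converse}
Let $b$ be as in Lemma~\ref{lem:barker} and let $\alpha\colon E\to[0,1]$ be
arbitrary. The kernel (\ref{eq:kernel}) is $\mu$-reversible if and only if
$\alpha=b\cdot(\alpha+\alpha\circ\phi)$ $\mu$-almost everywhere.
\end{prop}

\subsection{Relation to densities}

This subsection connects $b$ with the usual formulas. It is not used in the
proofs.

\begin{rem}\label{rem:density}
Suppose that $\mu$ has a density $\rho\colon E\to[0,\infty)$ with respect to a
measure $\lambda=\lambda^{\phi}$. The Radon--Nikodym theorem provides one for
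Tierney's choice $\lambda=\mu+\mu^{\phi}$. Then Lemma~\ref{lem:barker} holds
with Barker's formula
\[
b=\frac{\rho\circ\phi}{\rho+\rho\circ\phi},\qquad\text{where }0/0:=1/2.
\]
Indeed $b\cdot\rho$ is even, so $b\cdot\rho\cdot h$ is odd and its
$\lambda$-integral vanishes. We recover
$S=\{\rho\wedge(\rho\circ\phi)>0\}$ and $r=(\rho\circ\phi)/\rho$ on $S$.
\end{rem}

\begin{example}[Lebesgue--Radon--Nikodym]
Let $\nu_{0}$ and $\nu_{1}$ be finite measures on a space $\mathsf{X}$. Take
$E=\mathsf{X}\times\{0,1\}$, $\phi(x,i)=(x,1-i)$ and
$\mu=\nu_{0}\otimes\delta_{0}+\nu_{1}\otimes\delta_{1}$. On
$\mathsf{X}\times\{0\}$, which we identify with $\mathsf{X}$, we have
$\mu=\nu_{0}$ and $\mu^{\phi}=\nu_{1}$. Theorem~\ref{thm:main} therefore gives,
for measurable $D\subseteq\mathsf{X}$,
\[
\nu_{1}(D)=\int_{D}r\,\dd\nu_{0}+\nu_{1}(D\cap A),\qquad
\nu_{0}(\mathsf{X}\cap A)=0.
\]
This is the Lebesgue decomposition together with the Radon--Nikodym theorem.
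Any proof of Theorem~\ref{thm:main} must thus either import or reprove these
results. In ours, all the analysis is contained in the one limit taken in
Lemma~\ref{lem:barker}.
\end{example}

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2020)]{all}
Andrieu, C., Lee, A. and Livingstone, S. (2020).
A general perspective on the Metropolis--Hastings kernel. arXiv:2012.14881.

\bibitem[Barker(1965)]{barker}
Barker, A.~A. (1965).
Monte Carlo calculations of the radial distribution functions for a
proton-electron plasma. \emph{Australian Journal of Physics} 18, 119--133.

\bibitem[Cornish and Wang(2026)]{cornish}
Cornish, R. and Wang, A.~Q. (2026).
A categorical account of the Metropolis--Hastings algorithm.
\emph{LICS 2026}. arXiv:2601.22911.

\bibitem[Egorov et~al.(2024)]{egorov}
Egorov, E., Valperga, R. and Gavves, E. (2024).
Ai-Sampler: adversarial learning of Markov kernels with involutive maps.
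arXiv:2406.02490.

\bibitem[Glatt-Holtz et~al.(2020)]{gkm}
Glatt-Holtz, N.~E., Krometis, J.~A. and Mondaini, C.~F. (2020).
On the accept-reject mechanism for Metropolis--Hastings algorithms.
arXiv:2011.04493.

\bibitem[Glatt-Holtz et~al.(2024)]{sacred}
Glatt-Holtz, N.~E., Holbrook, A.~J., Krometis, J.~A., Mondaini, C.~F. and
Sheth, A. (2024).
Sacred and profane: from the involutive theory of MCMC to helpful Hamiltonian
hacks. arXiv:2410.17398.

\bibitem[Hastings(1970)]{hastings}
Hastings, W.~K. (1970).
Monte Carlo sampling methods using Markov chains and their applications.
\emph{Biometrika} 57, 97--109.

\bibitem[Metropolis et~al.(1953)]{metropolis}
Metropolis, N., Rosenbluth, A.~W., Rosenbluth, M.~N., Teller, A.~H. and
Teller, E. (1953).
Equation of state calculations by fast computing machines.
\emph{Journal of Chemical Physics} 21, 1087--1092.

\bibitem[Neklyudov et~al.(2018)]{neklyudov}
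Neklyudov, K., Egorov, E., Shvechikov, P. and Vetrov, D. (2018).
Metropolis--Hastings view on variational inference and adversarial training.
arXiv:1810.07151.

\bibitem[Tarcsay(2014)]{tarcsay}
Tarcsay, Z. (2014).
Lebesgue decomposition via Riesz orthogonal decomposition. arXiv:1403.5489.

\bibitem[Thin et~al.(2020)]{thin}
Thin, A., Kotelevskii, N., Andrieu, C., Durmus, A., Moulines, E. and Panov, M.
(2020).
Nonreversible MCMC from conditional invertible transforms: a complete recipe
with convergence guarantees. arXiv:2012.15550.

\bibitem[Tierney(1998)]{tierney}
Tierney, L. (1998).
A note on Metropolis--Hastings kernels for general state spaces.
\emph{Annals of Applied Probability} 8, 1--9.

\bibitem[Titkos(2014)]{titkos}
Titkos, T. (2014).
A simple proof of the Lebesgue decomposition theorem. arXiv:1404.1871.

\bibitem[von Neumann(1940)]{vonneumann}
von Neumann, J. (1940).
On rings of operators. III. \emph{Annals of Mathematics} 41, 94--161.

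\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:barker}]
The set $\mathcal{C}:=\{f\colon E\to\mathbb{R}\mid f\circ\phi=1-f\}$ is convex
and contains the constant $1/2$, so $m:=\inf_{f\in\mathcal{C}}\mu(f^{2})$ is
finite. Choose $f_{n}\in\mathcal{C}$ with $\mu(f_{n}^{2})\leq m+4^{-n}$. We may
assume $0\leq f_{n}\leq1$, because truncation to $[0,1]$ commutes with
$t\mapsto1-t$ and does not increase $t^{2}$. By convexity
$\mu\big((f_{n}+f_{n+1})^{2}\big)\geq4m$, so
\[
\mu\big((f_{n}-f_{n+1})^{2}\big)
\leq2\mu(f_{n}^{2})+2\mu(f_{n+1}^{2})-4m\leq4^{1-n}.
\]
By Cauchy--Schwarz $\sum_{n}\mu(|f_{n}-f_{n+1}|)<\infty$, and so $(f_{n})$
converges $\mu$-almost everywhere. Let $b$ be the limit where it exists and
$1/2$ elsewhere. The sequence converges at $\xi$ exactly when it converges at
$\phi(\xi)$, so $b\in\mathcal{C}$, and $\mu(b^{2})=m$ by dominated convergence.
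If $h$ is bounded and odd then $b+th\in\mathcal{C}$ for all $t\in\mathbb{R}$.
The quadratic $t\mapsto\mu\big((b+th)^{2}\big)$ is therefore minimal at $t=0$,
which is (\ref{eq:orth}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b$ from Lemma~\ref{lem:barker} and partition $E$ into
\[
S:=\{0<b<1\},\qquad A:=\{b=1\},\qquad B:=\{b=0\}.
\]
Since $b\circ\phi=1-b$ we have $\phi(S)=S$. For $D\in\mathscr{E}$, apply
(\ref{eq:orth}) to $\ind_{D}-\ind_{D}\circ\phi$. As $b=(1-b)\circ\phi$, the
result is
\[
\int_{D}b\,\dd\mu=\int_{D}(1-b)\,\dd\mu^{\phi}.
\]
Taking $D=A$ gives $\mu(A)=0$, and taking $D=B$ gives $\mu^{\phi}(B)=0$. On $S$
both weights are positive, so $\mu_{S}^{\phi}\equiv\mu_{S}$ with density
$r:=b/(1-b)$. This proves part~1. Put $r:=0$ on $S^{\complement}$.

On $S$ we have $r\circ\phi=1/r$, so part 2(a) is the assumption on $a$
evaluated at $r(\xi)$. Multiplying it by $1-b$ and rearranging gives
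\[
\alpha=b\cdot(\alpha+\alpha\circ\phi)
\]
on $S$, and on $S^{\complement}$ both sides vanish. The function
$h:=F\cdot(G\circ\phi)-(F\circ\phi)\cdot G$ is bounded and odd, and hence so is
$(\alpha+\alpha\circ\phi)\cdot h$. Applying (\ref{eq:orth}) to the latter gives
$\mu(\alpha\cdot h)=0$. This is part 2(b). It is also part 2(c), because
\begin{equation}
F\cdot\Pi G-G\cdot\Pi F=\alpha\cdot h\label{eq:commutator}
\end{equation}
by the definition (\ref{eq:kernel}) of $\Pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
The function
\[
e:=\alpha-b\cdot(\alpha+\alpha\circ\phi)
=(1-b)\cdot\alpha-b\cdot(\alpha\circ\phi)
\]
is odd and $|e|\leq1$. Identity (\ref{eq:commutator}) holds for any $\alpha$,
and with (\ref{eq:orth}) it gives
\[
\mu(F\cdot\Pi G)-\mu(G\cdot\Pi F)=\mu(e\cdot h).
\]
If $e=0$ $\mu$-almost everywhere, then $\Pi$ is reversible. Conversely, the
choice $F=(1+e)/2$ and $G=1$ gives $h=e$, so reversibility forces
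$\mu(e^{2})=0$.
\end{proof}

\end{document}
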